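# Rate of Convergence for Subspace Correction Methods for obstacle problems with a regular free boundary

Claude

*Autonomous unpublished manuscript*

## Introduction

Let $K$ be a nonempty closed convex subset of a reflexive Banach space $V$, and let $F$ be a convex functional on $V$. We study the solution of
$$\min_{v\in K}F(v)\tag{1}$$
by corrections in closed subspaces $V_i$ with
$$V=V_1+\dots+V_m.\tag{2}$$

Tai, Heimsund and Xu [THX01] proved that the parallel method converges linearly if the difference of any two elements of $K$ has a stable splitting into feasible pieces. Consider the obstacle problem with fine mesh size $h$, coarse mesh size $H$ and overlap $\delta$. Their two-level bound exceeds that of the linear theory [DW94] by a factor $1+\log(H/h)$ in two dimensions and $H/h$ in three.

Such factors remain in all later global estimates for these methods that we know, see [Tai03, BTW03, Bad06, Par20]. Park [Par27] recently found the exact worst-case contraction factor of one successive sweep for quadratic energies, together with sharp mesh-dependent bounds for multigrid. Estimates that use the contact set of the solution are asymptotic, and apply once that set has been identified [Kor94, GK09].

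We remove the dependence on $h$ from the two-level estimate, without changing the algorithms and for every feasible initial guess. Theorem 1 replaces the splitting assumption of [THX01] by a weaker one and estimates two iterations together. The first iteration lifts the iterate away from narrow contacts with the obstacle, and this leaves room for the coarse correction in the second.

The applications concern the obstacle problem for the Laplacian, under two restrictions.

- The meshes are quasi-uniform, and the finest stiffness matrix has nonpositive off-diagonal entries.
- The discrete solution satisfies the contact condition (13)–(14) below. Theorem 4 proves this condition, uniformly in $h$, for smooth nondegenerate data whose free boundary has no singular points.

Under these restrictions, the number of iterations needed to halve the energy error has at most the following order. Here $\alpha$ is the relaxation parameter, which is fixed in the first two rows.

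| Method | From Theorem 1 of [THX01] | This work |
|---|---|---|
| Two-level, $d=2$ | $(H/\delta)(1+\log(H/h))$ | $H/\delta$ |
| Two-level, $d=3$ | $(H/\delta)(H/h)$ | $(H/\delta)(1+\log(H/\delta))^{1/2}$ |
| Parallel multigrid, $d=3$ | $\alpha^{-1}h^{-1}\log(1/h)$ | $\alpha^{-1}h^{-2/5}$ |

For $\delta$ proportional to $H$, the two-level rate is thus independent of both mesh sizes. The last section shows that in three dimensions neither new bound holds for arbitrary data. It also shows that no one-step estimate can give the two-level bound, and that the exponent $2/5$ is optimal for one step.

## The algorithms and the assumptions

For $w\in K$, let $e_i(w)$ minimize $F(w+v)$ over all $v\in V_i$ with $w+v\in K$. The two algorithms of [THX01] start from $u^0\in K$ and set
$$u^{n+1}=u^n+\alpha\sum_{i=1}^m e_i^{n+1}.$$

**Algorithm 1.** Take $0<\alpha<1/m$ and compute $e_i^{n+1}=e_i(u^n)$ in parallel.

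**Algorithm 2.** Take $0<\alpha<1$ and compute $e_i^{n+1}=e_i\big(u^n+\alpha\sum_{j<i}e_j^{n+1}\big)$ for $i=1,\dots,m$ in turn.

We assume that $F$ is Gâteaux differentiable and that, for some $\kappa,L_0>0$ and all $w\in V$,
$$F(w+v)-F(w)-\langle F'(w),v\rangle\ \begin{cases}\ge\frac\kappa2\|v\|^2,&v\in V,\\[2pt] \le\frac{L_0}2\|v\|^2,&v\in V_i,\ 1\le i\le m.\end{cases}\tag{3}$$
For Algorithm 2 we also assume that, for all $w_{ij}\in V$ and $v_i,z_i\in V_i$,
$$\sum_{i,j}|\langle F'(w_{ij}+v_i)-F'(w_{ij}),z_j\rangle|\le C_2\Big(\sum_i\|v_i\|^2\Big)^{1/2}\Big(\sum_j\|z_j\|^2\Big)^{1/2}.\tag{4}$$
The hypotheses of [THX01] contain (4) and imply (3) with $L_0=C_2$. They also require, for all $v,w\in K$, elements $z_i\in V_i$ with
$$v-w=\sum_iz_i,\qquad w+z_i\in K,\qquad\sum_i\|z_i\|^2\le C_1^2\|v-w\|^2.\tag{5}$$

Let $u$ solve (1) and put $d_n=F(u^n)-F(u)$. In place of (5), we ask for $\tau\in(0,1]$ and $z_i\in V_i$ with
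$$u-u^{n+1}=\sum_iz_i,\qquad u^{n+1}+\tau z_i\in K,\qquad\sum_i\|z_i\|^2\le C_3d_n+C_4\sum_i\|e_i^{n+1}\|^2.\tag{6}$$
Condition (5) implies (6) with $\tau=1$, $C_3=2C_1^2/\kappa$ and $C_4=0$. Corrections appear on the right-hand side of such conditions already in [BTW03, Bad06]. The gain here comes from requiring (6) only for the solution and for points that the algorithm has produced.

## The convergence of the subspace correction methods

**Theorem 1.** *Assume (3), and for Algorithm 2 also (4). Put $L=L_0$, $\tau'=\tau$ for Algorithm 1, and $L=L_0+C_2^2/\kappa$, $\tau'=(1-\alpha)^{m-1}\tau$ for Algorithm 2. For every $n$ at which (6) holds,*
$$d_{n+2}\le\Big(1-\frac{\alpha t}4\Big)d_n,\qquad t=\min\Big\{\tau',\ \frac1{LC_3},\ \sqrt{\frac\kappa{LC_4}}\Big\}.\tag{7}$$

*Proof.* Consider any iteration, and let $y_i$ be the point from which its $i$th correction $e_i$ is computed. Convexity, (3) and $\langle F'(y_i+e_i),e_i\rangle\le0$ show that the energy falls by at least
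$$\alpha\sum_i\big(F(y_i)-F(y_i+e_i)\big)\ge\frac{\alpha\kappa}2\sum_i\|e_i\|^2.\tag{8}$$

Write $D=d_n-d_{n+1}$, $D'=d_{n+1}-d_{n+2}$ and $S=\sum_i\|z_i\|^2$. From now on $y_i$ and $e_i$ belong to the iteration that starts at $u^{n+1}$. In Algorithm 1, $y_i=u^{n+1}$. In Algorithm 2, $y_i$ is a convex combination of points of $K$ in which $u^{n+1}$ has weight $(1-\alpha)^{i-1}$. In both cases $y_i+tz_i\in K$. Comparing $e_i$ with $tz_i$ gives
$$D'\ge-\alpha t\sum_i\langle F'(y_i),z_i\rangle-\tfrac12\alpha L_0t^2S.\tag{9}$$

By convexity, $-\sum_i\langle F'(u^{n+1}),z_i\rangle\ge d_{n+1}$. For Algorithm 2 we also use
$$F'(y_i)-F'(u^{n+1})=\sum_{j<i}\big(F'(y_j+\alpha e_j)-F'(y_j)\big).$$
With (4) and (8), this gives
$$\alpha t\sum_i\langle F'(y_i)-F'(u^{n+1}),z_i\rangle\le\alpha tC_2\Big(\frac{2\alpha D'S}\kappa\Big)^{1/2}\le D'+\frac{\alpha t^2C_2^2}{2\kappa}S.$$
Hence $2D'\ge\alpha t\,(d_{n+1}-LtS/2)$ for both algorithms. Since $S\le C_3d_n+2C_4D/(\alpha\kappa)$, we obtain
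$$2D'\ge\alpha t(d_n-D)-\frac{\alpha LC_3t^2}2d_n-\frac{LC_4t^2}\kappa D\ge\frac{\alpha t}2d_n-2D.$$
This is (7). ∎

Under (5), the theorem gives for Algorithm 1 a rate of the order found in [Par20], where a comparison like (9) is also used.

We turn to the obstacle problem. Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded Lipschitz polygon or polyhedron. All meshes are conforming, simplicial, shape-regular and quasi-uniform, and a mesh size is the largest element diameter. Let $S_h\subset H_0^1(\Omega)$ be the piecewise linear space on $\mathcal T_h$, and let $I_h$ be the nodal interpolant. Write $\varphi_x$ for the basis function of a vertex $x$, and put $b_x=\int\varphi_x$. A *node* is an interior vertex of $\mathcal T_h$.

For a continuous piecewise linear obstacle $\psi$ with $\psi\le0$ on $\partial\Omega$, take
$$K=\{v\in S_h:v\ge\psi\},\qquad F(v)=\tfrac12a(v,v)-f(v),\qquad a(v,w)=\int_\Omega\nabla v\cdot\nabla w.\tag{10}$$
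In the norm $|\cdot|_1$ we have $\kappa=L_0=1$ and $C_2\le m$. We assume throughout that
$$a(\varphi_x,\varphi_z)\le0\quad\text{for every node }x\text{ and every vertex }z\ne x.\tag{11}$$
This holds for Delaunay triangulations in the plane and for meshes without obtuse dihedral angles, such as the standard subdivision of cubes into six tetrahedra.

The gap $g=u-\psi$ and the contact forces $\lambda_x=\langle F'(u),\varphi_x\rangle$ are nonnegative, and $\lambda_xg(x)=0$ at every node. We write $\lambda(v)=\sum_x\lambda_xv(x)$ for a function $v$ and $\lambda(B)=\sum_{x\in B}\lambda_x$ for a set $B$. For $w\in K$ and $e=w-u$,
$$F(w)-F(u)=\tfrac12|e|_1^2+\sum_x\lambda_x|e(x)|.\tag{12}$$

The **contact condition** with constants $\Lambda>0$ and $M\ge1$ requires, for all nodes $x$ and all $r\ge h$, that
$$|a(\psi,\varphi_x)-f(\varphi_x)|\le\Lambda b_x,\tag{13}$$
$$g(x)\le\Lambda r^2\ \text{ and }\ B(x,Mr)\subset\Omega\quad\Longrightarrow\quad\lambda(B(x,Mr))\ge\Lambda r^d.\tag{14}$$
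Balls are open. Condition (14) says that wherever the solution is close to the obstacle, a substantial contact force acts nearby. Nothing is assumed about the iterates.

If $g(x)=0$, then $a(g,\varphi_x)\le0$ by (11). So (13) gives the discrete Lewy–Stampacchia bounds
$$0\le\lambda_x\le\Lambda b_x,\qquad|a(g,\varphi_x)|\le2\Lambda b_x.\tag{15}$$

In the next three sections, $C$ and $c$ are positive constants that may depend on $\Omega$, $M$ and the mesh regularity. They do not depend on $\Lambda$, the mesh sizes, the overlap or the iterates. Functions in $S_h$ are extended by zero outside $\Omega$.

## The construction of the coarse correction

We use the interior estimate of Schatz and Wahlbin [SW95] in the following form. If $v$ is continuous and piecewise linear on $\mathcal T_h$, $r\ge2h$, and $a(v,\varphi_z)=0$ for all nodes $z\in B(x,r)\subset\Omega$, then
$$\|v\|_{L^\infty(B(x,r/2))}+r\|\nabla v\|_{L^\infty(B(x,r/2))}\le Cr^{-d/2}\|v\|_{0,B(x,r)}.\tag{16}$$
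For bounded $r/h$ this is an inverse inequality.

Fix a node $x$ and $r\ge h$ with $B(x,2r)\subset\Omega$. Let $W_r$ be spanned by the $\varphi_z$ with $z\in B(x,r)$, and let $P_r$ be the $a$-orthogonal projection onto $W_r$. Define the Green function $G_r=G_r^x\in W_r$ by $a(G_r,v)=v(x)$ for $v\in W_r$. For any continuous piecewise linear $v$, put
$$[v]_r=[v]_r^x=(v-P_rv)(x)=v(x)-a(v,G_r).$$

**Lemma 1.** *Let $h\le s\le r$ and $r_j=2^{-j}r$.*

*(a) We have $0\le G_s\le G_r$ and $[1]_r=1$. If $v\ge0$, then $[v]_r\ge0$.*

*(b) We have $|[v]_r|\le Cr^{-d/2}\big(\|v\|_{0,B(x,2r)}+r|v|_{1,B(x,2r)}\big)$.*

*(c) The difference $G_r-G_s$ is a sum, over $j\ge0$ with $r_j\ge s$, of functions $0\le\gamma_j\in W_{r_j}$ with $|\gamma_j|_1\le Cr_j^{1-d/2}$. The function $G_r$ is such a sum over $r_j\ge h$, and $\int G_r\le Cr^2$.*

*Proof.* By (11), every principal submatrix of the stiffness matrix has a nonnegative inverse, so $G_s\ge0$. The number $[\varphi_z]_s$ vanishes for $z\in B(x,s)$ and equals $-a(\varphi_z,G_s)\ge0$ otherwise. Since
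$$a(G_r-G_s,v)=[v]_s\qquad(v\in W_r),$$
part (a) follows.

For (b), apply (16) to $v-P_rv$, or an inverse inequality if $r<2h$. Then use the Friedrichs bound $\|P_rv\|_0\le Cr|v|_{1,B(x,2r)}$.

For (c), let $s_j=\max(r_{j+1},s)$ and $\gamma_j=G_{r_j}-G_{s_j}$. Part (b) and Friedrichs' inequality give
$$|\gamma_j|_1^2=[\gamma_j]_{s_j}\le Cr_j^{1-d/2}|\gamma_j|_1.$$
To obtain $G_r$, take $s=h$ and add $G_h$ to the last term, noting that $|G_h|_1^2=G_h(x)\le Ch^{1-d/2}|G_h|_1$. Finally, $\int\gamma_j\le Cr_j^{1+d/2}|\gamma_j|_1\le Cr_j^2$. ∎

**Lemma 2.** *Assume (13)–(14). Let $r\ge h$, let $x$ be a node with $g(x)\le\Lambda r^2$, and put $B^*=B(x,9Mr)$. For $v\in S_h$,*
$$r^{-d/2}\|v\|_{0,B^*}\le Cr^{1-d/2}|v|_{1,B^*}+\frac C{\Lambda r^d}\sum_{z\in B^*}\lambda_z|v(z)|.$$

*Proof.* By Poincaré's inequality it suffices to bound the mean $\bar v$ of $v$ over $B^*$. If $B(x,Mr)\not\subset\Omega$, then $v$ vanishes on a subset of $B^*$ of measure at least $cr^d$. Hence $|\bar v|\le Cr^{-d/2}\|v-\bar v\|_{0,B^*}$. Otherwise, (14) and (15) give
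$$\Lambda r^d|\bar v|\le\sum_{z\in B(x,Mr)}\lambda_z|\bar v|\le\sum_{z\in B^*}\lambda_z|v(z)|+C\Lambda r^{d/2}\|v-\bar v\|_{0,B^*}.\qquad∎$$

Let $\mathcal T_h$ refine a mesh $\mathcal T_H$ with finite element space $S_H\subset S_h$. For an interior coarse vertex $y$, let $\Phi_y$ be its basis function, $\omega_y$ the support of $\Phi_y$, and $B_y=B(y,4H)$. We call $y$ *inner* if $B_y\subset\Omega$.

The next construction is related to the monotone restriction of [Man84] and the nonlinear interpolation of [Tai03]. We start from local means of the error and truncate them only where the constraints require it.

**Lemma 3.** *Assume (13)–(14). Let $w\in K$ and $e=w-u$. Let $\tilde g\ge0$ be a function on the fine vertices, and let $\eta_y\ge0$. Suppose that*
$$\tilde g(x)\ge[e]_H^x-\lambda(G_H^x)-\eta_y\tag{17}$$
*for every inner $y$ and every node $x\in\omega_y$. Then there is $\zeta=\sum_y\zeta_y\Phi_y\in S_H$ such that $-\tilde g\le\zeta_y\le g$ at the fine vertices of $\omega_y$, and*
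$$|\zeta|_1^2+H^{-2}\|e+\zeta\|_0^2\le C\Big(F(w)-F(u)+H^{d-2}\sum_{y\ \mathrm{inner}}\eta_y^2\Big).\tag{18}$$

*Proof.* For inner $y$, let $\bar e_y$ be the mean of $e$ over $B_y$. Let $\zeta_y$ be the point nearest to $-\bar e_y$ in the interval $[-\min_{\omega_y}\tilde g,\ \min_{\omega_y}g]$, which contains zero. For the other $y$, put $\zeta_y=\bar e_y=0$. In that case $e$ vanishes on a fixed fraction of $B(y,5H)$.

The Poincaré and Friedrichs inequalities give the usual bound for the quasi-interpolant $Qe=\sum_y\bar e_y\Phi_y$:
$$|Qe|_1+H^{-1}\|e-Qe\|_0\le C|e|_1.$$
It therefore suffices to bound $H^{d-2}\sum_y|\zeta_y+\bar e_y|^2$ by the right-hand side of (18).

Let $y$ be inner and let $x\in\omega_y$ be a node. By Lemma 1,
$$|[e]_H^x-\bar e_y|\le CH^{1-d/2}|e|_{1,B_y}.$$
Since $g+e\ge0$, Lemma 1 and (15) also give
$$g(x)=[g]_H^x+a(g,G_H^x)\ge-[e]_H^x-C\Lambda H^2,\qquad\lambda(G_H^x)\le C\Lambda H^2.$$

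Call an inner $y$ *critical* if $B_y$ contains a node at which $g\le\max(0,-\bar e_y)$. If $y$ is not critical and $\bar e_y\ge0$, then $\lambda(G_H^x)=0$. If $y$ is not critical and $\bar e_y<0$, then $\zeta_y=-\bar e_y$. In all cases $|\zeta_y+\bar e_y|\le|\bar e_y|$. Together with (17), these facts yield
$$|\zeta_y+\bar e_y|\le\eta_y+CH^{1-d/2}|e|_{1,B_y}+Cs_y,$$
where $s_y=\min(|\bar e_y|,\Lambda H^2)$ for critical $y$ and $s_y=0$ otherwise. It remains to prove that
$$H^{d-2}\sum_ys_y^2\le C\big(F(w)-F(u)\big).\tag{19}$$

Suppose first that $y$ is critical and $\bar e_y\ge0$. Apply Lemma 2 with $r=H$ at a node of $B_y$ where $g=0$. This gives $\bar e_y\le C(X+Y)$, where
$$X=H^{1-d/2}|e|_{1,B^*},\qquad Y=\frac1{\Lambda H^d}\sum_{z\in B^*}\lambda_z|e(z)|.$$
Hence $s_y^2\le C(X^2+\Lambda H^2Y)$. The balls $B^*$ have bounded overlap, so (12) bounds this part of the sum.

Now suppose that $y$ is critical and $\bar e_y<0$. Put $\sigma=I_h\max(-e,0)$. Then $\sigma\ge-e$, $|\sigma|_1\le C|e|_1$, and $\lambda_z\sigma(z)=0$ at every node. Place $y$ in the class $\mathcal Y_k$ if $k\ge0$ is the least integer with $|\bar e_y|\le4^k\Lambda H^2$. For such $y$,
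$$s_y\le4^{1-k}|\bar e_y|\le C4^{-k}H^{-d/2}\|\sigma\|_{0,B_y}.$$

Put $r=2^kH$, and choose a maximal $r$-separated set among the nodes with $g\le\Lambda r^2$. Each $B_y$ with $y\in\mathcal Y_k$ contains a node with $g\le\Lambda r^2$, so it lies in $B(x,9r)$ for some chosen $x$. The balls $B(x,9Mr)$ have bounded overlap. Applying Lemma 2 to $\sigma$ on each of them gives
$$H^{d-2}\sum_{y\in\mathcal Y_k}s_y^2\le C16^{-k}H^{-2}r^2|\sigma|_1^2\le C4^{-k}|e|_1^2.$$
Summation over $k$ proves (19). ∎

## Two-level overlapping decomposition

Partition $\Omega$ into subdomains of diameter at most $CH$, each a union of coarse elements. Enlarge each subdomain by all fine elements within distance $\delta$ of it, where $h\le\delta\le H$. Color the enlarged subdomains with $m-1$ colors so that those of one color have disjoint closures.

For $i<m$, let $V_i$ consist of the functions in $S_h$ that vanish outside the enlarged subdomains of color $i$. Let $V_m=S_H$. In this section the constants may also depend on $m$, $\alpha$ and the constant in the diameter bound. Put
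$$\rho=H/\delta,\qquad\ell=\begin{cases}1,&d=2,\\1+\log\rho,&d=3.\end{cases}$$

**Theorem 2.** *Assume (11) and the contact condition (13)–(14). For Algorithms 1 and 2 with this decomposition, every $u^0\in K$ and every $n\ge0$,*
$$F(u^{n+2})-F(u)\le\Big(1-\frac c{\rho\sqrt\ell}\Big)\big(F(u^n)-F(u)\big).\tag{20}$$
*The constant $c>0$ is independent of $h$, $H$, $\delta$, $\Lambda$ and $u^0$.*

*Proof.* We verify (6) in four steps.

*A partition of unity.* Let $D_i$ be the union of the closed original subdomains of color $i$. For $i<m$ put
$$\chi_i=\max\big(0,1-\operatorname{dist}(\cdot,D_i)/\delta\big),\qquad\theta_i=\chi_i\Big/\sum_{k<m}\chi_k,\qquad R_iv=I_h(\theta_iv).$$
The maps $R_i:S_h\to V_i$ sum to the identity, preserve nonnegativity and do not enlarge supports. We have $|\nabla\theta_i|\le C/\delta$. Moreover, $\theta_i$ is constant on each fine element that is not contained in the strip $\Gamma$ of points within $2\delta$ of the coarse faces.

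On a coarse element $T$, integrating the $W^{1,1}$ trace inequality over inner parallel simplices gives
$$\int_{\Gamma\cap T}v^2\le C\delta\int_T\big(|v||\nabla v|+H^{-1}v^2\big).$$
As in [DW94], it follows that
$$\sum_{i<m}|R_iv|_1^2\le C\Big(|v|_1^2+\frac1\delta\int|v||\nabla v|+\frac{\|v\|_0^2}{H\delta}\Big)\le C\rho\big(|v|_1^2+H^{-2}\|v\|_0^2\big).\tag{21}$$

*A truncated Green function.* Let $y$ be inner, let $x\in\omega_y$ be a node, and put $\phi=G_H^x-G_\delta^x\ge0$. We claim that
$$\sum_{i<m}|R_i\phi|_1^2\le C\ell\rho H^{2-d}.\tag{22}$$
Write $\phi=\sum_j\gamma_j$ as in Lemma 1(c), with at most $1+\log_2\rho$ terms. The triangle and Friedrichs inequalities give
$$|\phi|_1^2+(H\delta)^{-1}\|\phi\|_0^2\le C\rho H^{2-d}.$$
By Hölder's inequality and the Sobolev bound $\|\gamma_j\|_{L^6}\le Cr_j^{1-d/3}|\gamma_j|_1$,
$$\int\gamma_j|\nabla\gamma_k|\le C\min(r_j,r_k)^{d/3}\,r_j^{2-5d/6}\,r_k^{1-d/2}.$$
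The right-hand side is at most $Cr_j^{2/3}r_k^{1/3}$ for $d=2$ and $C2^{-|j-k|/2}$ for $d=3$. Hence $\int\phi|\nabla\phi|\le C\ell H^{3-d}$. The first inequality in (21) now gives (22).

*The gap left by the local problems.* Write $w=u^n$, $e=w-u$ and $e_i=e_i^{n+1}$. Let $w_i=y_i+e_i$ be the undamped solution of the $i$th subproblem in this iteration. Then
$$\langle F'(w_i),v\rangle\ge0\qquad\text{for }0\le v\in V_i.$$
For $i<m$, the difference $\varepsilon_i=w_i-w$ contains no coarse correction. Friedrichs' inequality on the subdomains therefore gives
$$|\varepsilon_i|_1^2+H^{-2}\|\varepsilon_i\|_0^2\le C\sum_k|e_k|_1^2.$$

Define $\tilde g=\max_{i<m}(w_i-\psi)$ at the vertices. For $x$ as above, choose $i$ with $x\in D_i$. Then $0\le G_\delta^x\in V_i$, so
$$\langle F'(w_i),G_H^x\rangle\ge\sum_{k<m}\langle F'(w_i),R_k\phi\rangle\ge\sum_{k<m}a(\varepsilon_i-\varepsilon_k,R_k\phi).$$
The singular part $G_\delta^x$, which carries the dependence on $h$, has been discarded by its sign. We also have
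$$\tilde g(x)\ge(w_i-u)(x)=[e]_H^x+[\varepsilon_i]_H^x+\langle F'(w_i),G_H^x\rangle-\lambda(G_H^x).$$
By (22) and Lemma 1(b), condition (17) holds with
$$\eta_y^2=C\ell\rho H^{2-d}\sum_{k<m}\big(|\varepsilon_k|_{1,B_y}^2+H^{-2}\|\varepsilon_k\|_{0,B_y}^2\big).$$
Lemma 3 yields $\zeta\in S_H$ with $-\tilde g\le\zeta\le g$ at all vertices and
$$|\zeta|_1^2+H^{-2}\|e+\zeta\|_0^2\le C\Big(d_n+\ell\rho\sum_i|e_i|_1^2\Big).$$

*The splitting.* Put $z_m'=\zeta$ and $z_i'=R_i(u-\zeta-w)$ for $i<m$. These functions sum to $u-w$. Since $u-\zeta\in K$, we have $w+z_i'\in K$ for $i<m$.

In both algorithms, $u^{n+1}$ is a convex combination of $w,w_1,\dots,w_m$ whose weights are all at least some $\beta=\beta(\alpha,m)>0$. It follows that $u^{n+1}+\beta z_i'\in K$ for $i<m$. The same holds for $i=m$, because $u^{n+1}-\psi\ge\beta\tilde g$. Since $w_i-e_i\in K$, we also have $u^{n+1}-\beta\alpha e_i\in K$.

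Thus $z_i=z_i'-\alpha e_i$ satisfy the first two conditions of (6) with $\tau=\beta/2$. By (21), the third holds with $C_3=C\rho$ and $C_4=C\ell\rho^2$. Theorem 1 gives (20). ∎

## Multigrid decomposition in three dimensions

Let $d=3$. Let $\mathcal T_1,\dots,\mathcal T_J=\mathcal T_h$ be nested meshes with sizes $h_j\simeq2^{-j}$ and finite element spaces $\mathcal M_j\subset H_0^1(\Omega)$. Condition (11) is needed only on the finest mesh. Divide the nodal basis of each level into a bounded number of classes of functions with nonoverlapping supports. The $V_i$ are the spans of these classes, so all subproblems split into one-dimensional problems.

**Theorem 3.** *Let $d=3$, and assume (11) and the contact condition (13)–(14). For Algorithm 1 with this decomposition, every $u^0\in K$ and every $n\ge0$,*
$$F(u^{n+1})-F(u)\le\big(1-c\,\alpha h^{2/5}\big)\big(F(u^n)-F(u)\big).\tag{23}$$
*The constant $c>0$ is independent of $h$, $\alpha$, $\Lambda$ and $u^0$.*

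We need the splitting of [THX01], with its coarsest levels omitted.

**Lemma 4.** *Let $v\in\mathcal M_l$ and $h_l\le r\le\operatorname{diam}\Omega$. Let $\sigma^\pm\in\mathcal M_l$ interpolate $\max(\pm v,0)$. Then $v=\sum_iz_i$ with $z_i\in V_i$, $z_i\ge-\sigma^-$ and*
$$\sum_i|z_i|_1^2\le C(r/h_l)^{2/3}\big(|v|_1^2+r^{-2}\|v\|_0^2\big).$$

*Proof.* Choose $k\le l$ with $h_k\simeq r^{2/3}h_l^{1/3}$. Let $\sigma$ be either of $\sigma^\pm$. For $k\le j<l$, define $\sigma_j\in\mathcal M_j$ by taking as each nodal value the minimum of $\sigma$ on the support of the corresponding basis function. Put $\sigma_{k-1}=0$ and $\sigma_l=\sigma$. By [Tai03], see also [THX01, (24)–(28)],
$$0\le\sigma_{j-1}\le\sigma_j\le\sigma,\qquad\|\sigma-\sigma_j\|_0^2\le Ch_j^3h_l^{-1}|\sigma|_1^2\qquad(k\le j\le l).$$
Split each $\sigma_j-\sigma_{j-1}$ among the classes of level $j$. The pieces lie between $0$ and $\sigma$, and their squared norms sum to at most
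$$C\sum_{j=k}^lh_j^{-2}\|\sigma_j-\sigma_{j-1}\|_0^2\le C\big(h_k^{-2}\|v\|_0^2+(h_k/h_l)|v|_1^2\big).$$
Subtract the pieces of $\sigma^-$ from those of $\sigma^+$. ∎

*Proof of Theorem 3.* Let $\mathcal T_H$ be a level with $H\simeq h^{3/5}$. Write $w=u^n$, $e=w-u$ and $e_i=e_i^{n+1}$. Let $y$ be an inner vertex of $\mathcal T_H$, and let $x\in\omega_y$ be a node.

Write $G_H^x=\sum_j\gamma_j$ as in Lemma 1(c), and apply Lemma 4 to each $\gamma_j$ with $l=J$ and $r=r_j$. This gives $G_H^x=\sum_i\phi_i$ with $0\le\phi_i\in V_i$ and
$$\Big(\sum_i|\phi_i|_1^2\Big)^{1/2}\le C\sum_jh^{-1/3}r_j^{-1/6}\le Ch^{-1/2}.$$
The $\phi_i$ are supported in $B_y$, because $0\le\phi_i\le G_H^x$. From $\langle F'(w+e_i),\phi_i\rangle\ge0$ we obtain
$$(w-\psi)(x)\ge e(x)\ge[e]_H^x-\lambda(G_H^x)-\sum_ia(e_i,\phi_i).$$
So (17) holds with $\tilde g=w-\psi$ and $\eta_y^2=Ch^{-1}\sum_i|e_i|_{1,B_y}^2$. Lemma 3 gives $\zeta\in S_H$ with
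$$|\zeta|_1^2+H^{-2}\|e+\zeta\|_0^2\le C\Big(d_n+\frac Hh\sum_i|e_i|_1^2\Big).$$

Apply Lemma 4 to $\zeta$ on the level $\mathcal T_H$ with $r=\operatorname{diam}\Omega$, and to $u-\zeta-w$ on the finest level with $r=H$. The bounds on $\zeta_y$ in Lemma 3 give $\sigma^-\le w-\psi$ in both cases. Adding the two splittings, we get $u-w=\sum_iz_i$ with $w+z_i/2\in K$. Since $H^{-2/3}\simeq H/h\simeq h^{-2/5}$,
$$S=\sum_i|z_i|_1^2\le C_3d_n+C_4\sum_i|e_i|_1^2,\qquad C_3=Ch^{-2/5},\quad C_4=Ch^{-4/5}.$$

This splitting is feasible at $u^n$ itself, so the comparison (9) applies to the current step. Put $D=d_n-d_{n+1}$ and $t=\min\{1/2,\,C_3^{-1},\,C_4^{-1/2}\}$. Using (8), we find
$$D\ge\alpha t\,(d_n-tS/2)\ge\tfrac12\alpha t\,d_n-D.$$
This proves (23). ∎

## The contact condition for regular free boundaries

Let $f\in C(\overline\Omega)$ and $\Psi\in C^2(\overline\Omega)$, with $\Psi<0$ on $\partial\Omega$. Let $U\in H_0^1(\Omega)$ solve the continuous obstacle problem with these data, and let $\mathcal C=\{x\in\Omega:U(x)=\Psi(x)\}$. In (10) take $\psi=I_h\Psi$ and $f(v)=\int fv$.

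**Theorem 4.** *For such data, suppose that every $z\in\mathcal C$ satisfies*
$$(f+\Delta\Psi)(z)<0,\qquad\liminf_{t\to0}\frac{|\mathcal C\cap B(z,t)|}{|B(z,t)|}>0.\tag{24}$$
*On any shape-regular, quasi-uniform family of meshes satisfying (11), the contact condition holds with $\Lambda$ and $M$ independent of $h$.*

The density condition excludes singular free boundary points. When $f+\Delta\Psi$ is a negative constant, their absence is generic in our dimensions: it holds for almost every member of a uniformly increasing family of solutions [FRS20].

We use two results of Caffarelli [Caf98] on solutions $v\ge0$ of $\Delta v=1_{\{v>0\}}$. A solution on $\mathbb R^d$ with quadratic growth and a nonempty zero set is convex. At every free boundary point, the zero set has density $0$ or $1/2$. We also need a compactness statement.

**Lemma 5.** *Let $v_k$ be continuous and piecewise linear on translated and dilated meshes of the family. Suppose that the mesh sizes $h_k$ tend to zero and that the meshes eventually cover each compact subset of an open set $O$. Suppose also that the $v_k$ are locally uniformly bounded in $O$ and that $|a(v_k,\varphi_x)|\le Cb_x$. Then a subsequence converges locally uniformly to some $v$ with $\Delta v\in L^\infty(O)$. The measures with masses $a(v_k,\varphi_x)$ at the nodes converge locally weakly to $-\Delta v$.*

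*Proof.* Work on a compact subset of $O$. The Green function of $W_r$ with pole at any of its nodes $z$ lies between $0$ and $G_{2r}^z$, by the argument for Lemma 1(a). Lemma 1(c) therefore gives $|P_rv_k|\le Cr^2$. By (16),
$$|v_k(x')-v_k(x)|\le C\big(|x'-x|/r+r^2\big)$$
for nodes $x$, small $r\ge2h_k$ and $x'\in B(x,r/2)$. The choice $r=(h_k+|x'-x|)^{1/3}$ shows that $|\nabla v_k|\le Ch_k^{-1/3}$ and that $v_k$ is locally bounded in $C^{0,2/3}$. This gives the subsequence. For a test function $\chi$,
$$\sum_xa(v_k,\varphi_x)\chi(x)=a(v_k,I_{h_k}\chi)=-\int v_k\Delta\chi+O(h_k^{2/3}),$$
and the remaining claims follow. ∎

*Proof of Theorem 4.* Since $|\nabla(\psi-\Psi)|\le Ch$, every $v\in S_h$ satisfies
$$\Big|a(\psi,v)-f(v)+\int(f+\Delta\Psi)v\Big|\le Ch\|\nabla v\|_{L^1}.\tag{25}$$
This gives (13) with a fixed $\Lambda$, and hence (15).

Suppose that (14) fails for every $M=k\in\mathbb N$. Then there are meshes of size $h_k$, with gaps $g_k$ and forces $\lambda^k$, as well as nodes $x_k$ and radii $r_k\ge h_k$, such that
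$$B(x_k,kr_k)\subset\Omega,\qquad g_k(x_k)\le\Lambda r_k^2,\qquad\lambda^k(B(x_k,kr_k))<\Lambda r_k^d.\tag{26}$$
In particular $r_k\to0$. We pass to subsequences freely and assume that $x_k\to z$.

*The limit point lies in $\mathcal C$.* Let $p\in H_0^1(\Omega)$ solve $-\Delta p=f$, and let $p_h$ be its Galerkin approximation. On a Lipschitz polygon or polyhedron, $p\in H^s$ for some $s\in(3/2,2]$ [Gri92]. Hence
$$\|p_h-I_hp\|_{L^\infty}\le Ch^{-1/2}|p_h-I_hp|_1\le Ch^{s-3/2},$$
and $p_h\to p$ uniformly. By (11), the discrete obstacle solution is at least $p_h$. So for large $k$, $g_k$ has a fixed positive lower bound in a fixed neighborhood of $\partial\Omega$. Thus $z\in\Omega$.

The discrete solutions converge to $U$ in $H^1$ [Glo84]. By Lemma 1 and (15), the $g_k$ are locally uniformly bounded. By Lemma 5, they converge locally uniformly to $U-\Psi$, and so $z\in\mathcal C$.

Lemma 5 and (25) also show that $\lambda^k$ converges locally weakly to $-\Delta U-f$, which is bounded and vanishes outside $\mathcal C$. The Laplacian of a $W^{2,2}_{\rm loc}$ function vanishes almost everywhere on its zero set. The limit is therefore $-(f+\Delta\Psi)1_{\mathcal C}$.

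*The choice of scale.* Put $q=-(f+\Delta\Psi)(z)>0$ and
$$\varrho_k(t)=\frac{\lambda^k(B(x_k,t))}{q\,|B(x_k,t)|}.$$
By (24), there are $\vartheta\in(0,1/2)$ and $t_0>0$, with $B(z,2t_0)\subset\Omega$, such that $\lim_k\varrho_k(t)>\vartheta$ on $(0,t_0]$. The limit is continuous, and the convergence is uniform on compact subsets of this interval, because the limit measure has a bounded density.

Now (26) implies that $kr_k\to0$ and $\varrho_k(kr_k)\to0$. For large $k$ define
$$s_k=\sup\{t\le t_0:\varrho_k(t)\le\vartheta\}.$$
Then $kr_k\le s_k\to0$. Moreover, $\varrho_k>\vartheta$ on $(s_k,t_0]$, and $\varrho_k(s_k)\le\vartheta$ by left continuity.

*Quadratic growth.* We use the rescaling argument of [CKS00] to show that
$$N_k=\max_{s_k\le t\le t_0}t^{-2}\sup_{B(x_k,t)}g_k$$
is bounded. Otherwise, let $N_k\to\infty$, with the maximum attained at $t_k$. Then $t_k\to0$. The functions $g_k(x_k+t_k\,\cdot)/(N_kt_k^2)$ are bounded by $R^2$ on $B(0,R)$ for $1\le R\le t_0/t_k$, and their mesh sizes are at most $1/k$. By Lemma 5 and (15), they converge to a nonnegative harmonic function. This function vanishes at $0$ by (26) and has supremum $1$ on $B(0,1)$, which is impossible.

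*The blow-up.* We may now apply Lemma 5 to $v_k=g_k(x_k+s_k\,\cdot)/(qs_k^2)$. The limit $v\ge0$ is defined on $\mathbb R^d$, has quadratic growth and vanishes at $0$. Let $Z=\{v=0\}$.

By (25) and $h_k/s_k\to0$, the rescaled forces, divided by $qs_k^d$, converge locally weakly to $1-\Delta v$. As above, this limit vanishes outside $Z$ and equals $1$ almost everywhere on $Z$. Thus $\Delta v=1_{\{v>0\}}$, and $Z$ is a convex set containing $0$. By the choice of $s_k$, the ratio
$$\varrho(t)=|Z\cap B(0,t)|\,/\,|B(0,t)|$$
satisfies $\varrho(1)\le\vartheta\le\varrho(t)$ for all $t>1$.

Let $R(\xi)\in[0,\infty]$ be the length of the intersection of $Z$ with the ray from $0$ in direction $\xi$. Then $\varrho(t)$ is the spherical mean of $\min(1,R(\xi)/t)^d$. This integrand is nonincreasing in $t$, and it is constant for $t\ge1$ only if $R(\xi)\in\{0,\infty\}$. Hence $R(\xi)\in\{0,\infty\}$ for almost every $\xi$, and $\varrho(t)=\vartheta$ for all $t>0$. So $0$ is a free boundary point of density $\vartheta\in(0,1/2)$, which contradicts Caffarelli's result. ∎

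## Some examples

The following examples place point contacts at the vertices of a mesh, in the manner of the perforated domains of [CM82]. Functions that vanish at prescribed vertices are also used in the multigrid analysis of [Par27].

**Proposition 1.** *Let $d=3$, and consider Algorithm 1 with either decomposition. In the multigrid case, let $\mathcal T_H$ be any one of the levels.*

*(a) If $h/H$ is small enough, there are $\psi$, $f$ and $u^0\in K$ such that, for all $n$,*
$$d_n>0,\qquad d_{n+1}\ge\big(1-C\alpha(H^2+h/H)\big)d_n.$$

*(b) Let $\Psi=-1$ and $f=0$, so that Theorem 4 applies. If $h/H^3$ is small enough, there is $u^0\in K$ such that*
$$d_0>0,\qquad d_1\ge\big(1-C\alpha(H^2+h/H^3)\big)d_0.$$

*Proof.* Let $Y$ be the set of interior vertices of $\mathcal T_H$. Call $V_i$ *coarse* if it is $S_H$ or belongs to a level no finer than $\mathcal T_H$, and *fine* otherwise. Friedrichs' inequality and the strengthened Cauchy–Schwarz inequality [Xu92] give, for $v_i\in V_i$,
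$$\sum_{i\ \rm fine}\|v_i\|_0\le CH\Big(\sum_i|v_i|_1^2\Big)^{1/2},\qquad\Big|\sum_iv_i\Big|_1^2\le C\sum_i|v_i|_1^2.\tag{27}$$
Let $p\in S_h$ satisfy $a(p,v)=\int v$ for all $v\in S_h$. By the uniform convergence shown above, $0\le p\le C$ and $\|p\|_0\simeq|p|_1\simeq1$ for small $h$.

(a) Let $\psi=0$ on $Y$ and $\psi=-1$ at all other vertices. Let $f(v)=-\sum_{y\in Y}v(y)$. Then $u=0$. Put $S'=\{v\in S_h:v|_Y=0\}$, and let $\Pi_i$ be the $a$-orthogonal projection onto $V_i\cap S'$.

For small $w\in S'$ we have $e_i(w)=-\Pi_iw$. Indeed, $w-\Pi_iw$ is feasible. Each feasible direction in $V_i$ at this point is an element of $V_i\cap S'$ plus a nonnegative combination of basis functions that do not vanish identically on $Y$. The derivative of $F$ is zero on the first part and, for small $w$, positive on those basis functions.

Let $\mu>0$ be the least eigenvalue of $\Pi=\sum_i\Pi_i$ on $S'$, and let $u^0$ be a small corresponding eigenvector. Then $d_{n+1}=(1-\alpha\mu)^2d_n$ for all $n$. For $v\in S'$, the pieces $v_i=\Pi_i\Pi^{-1}v$ sum to $v$, vanish for coarse $i$, and satisfy $\sum_i|v_i|_1^2\le|v|_1^2/\mu$. By (27),
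$$\mu\le CH^2|v|_1^2/\|v\|_0^2.$$
For $v=p-\sum_{y\in Y}p(y)\varphi_y$ we have $\|v\|_0\ge c$ and $|v|_1^2\le C(1+h/H^3)$. This proves (a).

(b) Again $u=0$. Put $s=\sum_{y\in Y}(1+p(y))\varphi_y$ and $u^0=p-s$. Then $|s|_1^2\le Ch/H^3$ and $d_0\ge c$. Since $u^0$ touches the obstacle on $Y$, all coarse corrections are nonnegative.

Let $X=-\sum_ia(u^0,e_i^1)$. The local optimality conditions give $X\ge\sum_i|e_i^1|_1^2$. By (27),
$$X\le\sum_{i\ \rm fine}\|e_i^1\|_{L^1}+a\Big(s,\sum_ie_i^1\Big)\le C(H+|s|_1)X^{1/2}.$$
Convexity gives $d_0-d_1\le\alpha X$, and (b) follows. ∎

Part (a) shows that some condition on the problem is necessary. Without one, the two-level method can need an order of $H/h$ iterations to halve the error when $h\ge H^3$. The multigrid method can need an order of $\alpha^{-1}h^{-2/3}$, as the choice $H\simeq h^{1/3}$ shows.

In part (b), $d_1/d_0\to1$ as $H\to0$ and $h/H^3\to0$, although the problem is regular. So Theorem 2 has no one-step version in three dimensions, and the constant in (5) cannot be made independent of the meshes. For multigrid, the choice $H\simeq h^{1/5}$ shows that the exponent in (23) is optimal.

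We do not know whether (11), or the factor $\sqrt\ell$ in (20), can be removed. Nor do we know whether multigrid has a better rate than (23) when it is measured over many steps.
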